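# The Classical Objective and the Clock: An Exact Limit on Approximation

Claude

*Autonomous unpublished manuscript*

Robert Strotz observed in 1955 that, unless a planner discounts exponentially [1],

> *the optimal plan of the present moment is generally one which will not be obeyed.*

The start-state objective of reinforcement learning, $\mathbf E[\sum_t\gamma^tR_t]$, avoids this difficulty, but it gives little weight to states that occur late. Thomas et al. [2] therefore proposed the *classical objective* for episodes of horizon $h$. It is $f(\pi)=\sum_s d_\pi(s)v_\pi(s)$, where $v_\pi$ is the $\gamma$-discounted value function and $d_\pi(s)=\frac1h\sum_{t<h}\Pr(S_t{=}s\mid\pi)$. A visit to a state counts equally whenever it happens, and the policies are *stationary*: they see the state but not the time. Yet exchanging the order of summation gives

$$F(\pi):=hf(\pi)=\mathbf E\Big[\sum_{t=0}^{h-1}w_tR_t\,\Big|\,\pi\Big],\qquad w_t=1+\gamma+\dots+\gamma^t,$$

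and for $\gamma>0$ these weights are not exponential. We ask: *how much more of this objective, which was designed to disregard time, can an agent earn by looking at a clock?*

A *clocked* policy may depend on $t$ as well as on $S_t$. For a Markov decision process (MDP) $M$, let $F_{\rm s}(M)$ and $F_{\rm c}(M)$ be the maxima of $F$ over stationary and clocked policies. The *value of a clock* is

$$\Gamma(\gamma,h)=\sup_M \frac{F_{\rm c}(M)}{F_{\rm s}(M)},$$

where $M$ ranges over finite MDPs with horizon at most $h$, nonnegative rewards, and $F_{\rm c}(M)>0$. All data, including $\gamma\in[0,1]$, are rational.

Nothing in this definition mentions computation. Our main result is that $\Gamma$ nevertheless determines exactly how well $f$ can be maximized efficiently. A *$c$-approximation* is a polynomial-time algorithm that reads the tables of $M$ and returns a stationary policy with $F\ge F_{\rm s}(M)/c$. The supplementary material proves the following for every fixed $\gamma$ and $h$.

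> **(a)** For every $c>\Gamma(\gamma,h)$, there is a $c$-approximation.
>
> **(b)** For every $c<\Gamma(\gamma,h)$, there is no $c$-approximation unless $\mathrm P=\mathrm{NP}$.

Both statements hold for arbitrary positive rational weights $w_0,\dots,w_{h-1}$, with $\Gamma$ defined from those weights. To prove **(b)** we hide a clock in the state. A stationary policy can read this clock if it knows a solution to a given NP-hard instance. If the instance is far from solvable, the hidden clock is almost useless to every policy.

For the classical weights we also bound the size of $\Gamma$.

> **(c)** $\displaystyle\Gamma(\gamma,3)=\frac{2(1+\gamma)}{1+\gamma+\sqrt{1+\gamma+\gamma^2}}$. In particular, $\Gamma(1,3)=8-4\sqrt3$.
>
> **(d)** $\Gamma(\gamma,h)\le\min\{w_{h-1},\sqrt{2h}\}$. Two dynamic programs and $h$ policy evaluations find a stationary policy within this factor of $F_{\rm c}$.
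>
> **(e)** $\Gamma(\gamma,h)\ge\frac1{10}\,w_{h-1}^{0.22}$.
>
> **(f)** For $\gamma<1$, $\displaystyle\ \frac1{80(1-\gamma)}\le\lim_{h\to\infty}\Gamma(\gamma,h)\le\frac1{1-\gamma}$.

Thomas et al. asked for algorithms that approximately maximize $f$, and asked how $f$ relates to the usual objectives. The upper bound in **(f)** is achieved by ignoring $f$ and maximizing the undiscounted return. So, for fixed $\gamma<1$ and unrestricted horizon, *no polynomial-time method improves on the guarantee of undiscounted reinforcement learning by more than a factor of 80*, unless $\mathrm P=\mathrm{NP}$. For $\gamma=1$, **(b)** and **(e)** exclude every constant factor. These limits hold with a known model and tabular policies. Since a model can be simulated, they also bind polynomial-time actor-critic and natural gradient methods, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Appending $t$ to the state removes them, because $F$ is then an ordinary return with rewards $w_tR_t$.

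In continuing tasks the on-policy average of discounted values reduces to the average reward [3], so these phenomena are episodic. It is known that mixing discount factors can make memory necessary [4, 5]. The closest result to ours is by Bahmani et al. [6], who show that *exactly* maximizing a sum of differently discounted returns over stationary policies is NP-hard. For a common nonnegative reward and any fixed horizon, **(a)** and **(b)** sharpen this to the exact approximation threshold. The proof of **(c)** shows that this threshold exceeds 1 for every positive weight sequence that is not geometric. Strong inapproximability is known for partially observable problems [7], but our MDPs are fully observable.

Several of our tools are borrowed. The idea that a relaxation gap can equal an approximation threshold is due to Raghavendra [8], who proved it for constraint satisfaction assuming the Unique Games Conjecture. Our reduction needs only the standard hardness of Label Cover. Rounding through a bounded-size instance follows Raghavendra and Steurer [9], and we build that instance by approximate state aggregation [10]. The hidden clock uses long-code decoding [11] and a sampling step related to fortification [12]. The nested examples in **(e)** and **(f)** are modeled on the trees with which Kiefer et al. [13] showed that Büchi objectives require memory in infinite acyclic MDPs.

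We have not found a closed form for $\Gamma$ in general. Also, the running time in **(a)** contains an enormous constant that depends on $h$ and the accuracy, so **(d)** is the algorithm to use in practice. Three questions remain: **1)** What is the growth exponent of $\Gamma(1,h)$, which we place between $0.22$ and $0.5$? **2)** What is the sharp constant in **(f)** as $\gamma\to1$? **3)** How does the threshold change when the number of actions is fixed in advance, given that our reduction uses more actions as $c$ approaches $\Gamma$?

---

[1] R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 23(3):165–180, 1955.

[2] P. S. Thomas, S. M. Jordan, Y. Chandak, C. Nota, and J. Kostas. Classical policy gradient: Preserving Bellman's principle of optimality. arXiv:1906.03063, 2019.

[3] A. Naik, R. Shariff, N. Yasui, H. Yao, and R. S. Sutton. Discounted reinforcement learning is not an optimization problem. arXiv:1910.02140, 2019.

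[4] E. A. Feinberg and A. Shwartz. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research*, 19(1), 1994.

[5] S. Pitis. Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards. arXiv:2310.00435, 2023.

[6] S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, and A. Trivedi. Social welfare under heterogeneous time preferences. arXiv:2605.12251, 2026.

[7] C. Lusena, J. Goldsmith, and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 14, 2001.

[8] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

[9] P. Raghavendra and D. Steurer. How to round any CSP. In *FOCS*, 2009.

[10] T. Dean, R. Givan, and S. Leach. Model reduction techniques for computing approximately optimal solutions for Markov decision processes. In *UAI*, 1997.

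[11] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4), 2001.

[12] D. Moshkovitz. Parallel repetition from fortification. In *FOCS*, 2014.

[13] S. Kiefer, R. Mayr, M. Shirmohammadi, and P. Totzke. Büchi objectives in countable MDPs. arXiv:1904.11573, 2019.

[14] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[15] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

---

## Supplementary Material

We prove **(a)**–**(f)** in order. An MDP has action set $\mathcal A$, transition probabilities $p(s,a,s')$, expected rewards $r(s,a)\ge0$, initial distribution $d_0$, and a terminal state $s_\infty$ that pays nothing. As in [2], horizon at most $h$ means that $S_h=s_\infty$ whatever actions are taken.

After unreachable states are deleted, each state has a *height*: the largest number of steps that can separate it from $s_\infty$. Every transition from a nonterminal state lowers the height, and $S_t$ has height at most $h-t$. No nonterminal state repeats, so a stochastic stationary policy can draw its action at every state in advance. Hence $F_{\rm s}$ is attained by a deterministic policy. Backward induction on pairs $(s,t)$ gives a deterministic clocked policy $\sigma=(\sigma_t)_{t<h}$ that attains $F_{\rm c}$.

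We write $V$ for the optimal *undiscounted* value function and $\pi^*$ for a stationary policy that attains it at every state. Let $J=\sum_sd_0(s)V(s)$. Then

$$w_{\min}J\le F(\pi^*)\le F_{\rm s}\le F_{\rm c}\le w_{\max}J.\tag{1}$$

In **(a)**, **(b)** and **(c)**, the weights are arbitrary positive rationals.

**Proof of (a).** Fix a rational $\epsilon\in(0,1)$. We find a stationary policy with $F\ge(1-\epsilon)F_{\rm c}(M)/\Gamma$, which suffices since $F_{\rm c}\geq F_{\rm s}$.

We first normalize the MDP. Discard the states with $V(s)=0$, and replace the data by

$$\frac{d_0(s)V(s)}J,\qquad \frac{p(s,a,s')V(s')}{V(s)},\qquad \frac{r(s,a)}{V(s)},$$

sending leftover probability to $s_\infty$. This is a valid MDP because $r(s,a)+\sum_{s'}p(s,a,s')V(s')\le V(s)$. By induction on $t$, the change multiplies $\Pr(S_t{=}s)$ by $V(s)/J$ under every clocked policy, so it divides every value of $F$ by $J$. We may therefore assume that $r\le1$ and, by (1), that $F_{\rm c}(M)\ge w_{\min}$.

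Next, keep only the actions $\sigma_0(s),\dots,\sigma_{h-1}(s)$ at each state $s$, and rename them $0,\dots,h-1$. The policy "take action $t$ at time $t$" now attains $F_{\rm c}(M)$.

Let $\eta=\epsilon w_{\min}/(h^2w_{\max})$. We sort the nonterminal states into *types*, in order of height. Suppose that the states of height below $j$ form $n_j$ types, where $n_1=0$. For a state of height $j$, list for each action its reward and its probability of moving to each of those types. Round every entry down to a multiple of $\eta/(n_j+1)$. Two states of height $j$ have the same type if their rounded lists agree. Then

$$n_{j+1}\le n_j+\big(1+(n_j+1)/\eta\big)^{h(n_j+1)},$$

so the number of types is bounded in terms of $h$ and $\eta$ alone.

Let $\hat M$ be the MDP whose states are the types, with the rounded rewards and transitions and the initial distribution induced by $d_0$. Leftover probability again goes to $s_\infty$. Its horizon is at most $h$.

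Any deterministic clocked policy for $\hat M$ can be run in $M$. Let $x_t(\tau)$ and $\hat x_t(\tau)$ be its probabilities of type $\tau$ at time $t$ in $M$ and in $\hat M$. Rounding only removes probability, and it removes at most $\eta$ per step. By induction, $x_t\ge\hat x_t$ and $\sum_\tau(x_t(\tau)-\hat x_t(\tau))\le t\eta$. The expected reward at time $t$ is therefore larger in $M$ by an amount in $[0,(t+1)\eta]$. So the policy's objective values $F$ in $M$ and $\hat F$ in $\hat M$ satisfy

$$0\le F-\hat F\le h^2w_{\max}\eta\le\epsilon F_{\rm c}(M).\tag{2}$$

Applying (2) to "take action $t$ at time $t$" gives $F_{\rm c}(\hat M)\ge(1-\epsilon)F_{\rm c}(M)$. The algorithm enumerates the boundedly many deterministic stationary policies of $\hat M$ and runs the best one, $\pi$, in $M$. By (2) and the definition of $\Gamma$,

$$F(\pi)\ge F_{\rm s}(\hat M)\ge F_{\rm c}(\hat M)/\Gamma\ge(1-\epsilon)F_{\rm c}(M)/\Gamma.\qquad\blacksquare$$

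**Proof of (b).** A Label Cover instance is a bipartite graph with sides $X$ and $Y$ and no isolated vertices, together with a map $\phi_e:\Sigma\to\Lambda$ for each edge $e$. A labeling $L$ assigns elements of $\Sigma$ to $X$ and elements of $\Lambda$ to $Y$. It satisfies $e=(x,y)$ if $\phi_e(L(x))=L(y)$. We use the following theorem [14, 15].

> For every $\delta>0$ there are finite sets $\Sigma,\Lambda$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where no labeling satisfies more than a $\delta$ fraction of the edges.

Let $1\le c<\Gamma$. Fix an MDP $M$ with $r\le1$ and a rational $\xi$ such that $F_{\rm s}(M)<\xi<F_{\rm c}(M)/c$. We combine $M$ with a Label Cover instance, using integers $N\ge h$ and $k\geq1$ to be chosen later.

Let $\mu$ and $\nu$ be the distributions of the $X$ and $Y$ endpoints of a uniformly random edge. A *token* is a pair $z=(y,\omega)$ with $y\in Y$ and $\omega:\Lambda\to\{1,\dots,N\}$. A *blank* token has $y\sim\nu$ and an independent uniform $\omega$.

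For $x\in X$, $\alpha\in\Sigma$ and $m\in\{1,\dots,N\}$, define a token distribution $Q(x,\alpha,m)$ as follows. Choose a uniform edge $e=(x,y)$ at $x$, and then choose $\omega$ uniformly subject to $\omega(\phi_e(\alpha))=m$.

The new MDP $M'$ has states $(s,\mathbf x,z)$ with $\mathbf x\in X^k$, and actions $(a,\boldsymbol\alpha,m)$ with $\boldsymbol\alpha\in\Sigma^k$. The reward is $r(s,a)$. The components of the next state are drawn independently:

$$s'\sim p(s,a,\cdot),\qquad\mathbf x'\sim\mu^k,\qquad z'\sim\frac1k\sum_{i=1}^kQ(x_i,\alpha_i,m).$$

The episode ends when $s'=s_\infty$. Initially $s\sim d_0$, $\mathbf x\sim\mu^k$ and $z$ is blank, all independently. Thus $M'$ has the same horizon as $M$, and for fixed $N,k,\delta$ it can be written down in polynomial time.

*Suppose that a labeling $L$ satisfies every edge.* Consider the stationary policy that reads $n=\omega(L(y))$ from its token and sets $\hat t=n$ if $n<h$, and $\hat t=0$ otherwise. It then plays $a=\sigma_{\hat t}(s)$, $\alpha_i=L(x_i)$ and $m=\hat t+1$. Since every edge is satisfied, each reading after the first equals the preceding $m$. With probability at least $1-h/N$, independently of $S_0$, the first reading gives $\hat t=0$. In that event $\hat t=t$ throughout the episode. Rewards are nonnegative, so

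$$F_{\rm s}(M')\ge(1-h/N)F_{\rm c}(M).\tag{3}$$

*Suppose instead that no labeling satisfies more than a $\delta$ fraction of the edges.* Let $g$ be any function from tokens to $[0,1]$. Let $\bar g$ be its mean on blank tokens, and let $G(x)=\max_{\alpha,m}\mathbf E_{Q(x,\alpha,m)}[g]$. We claim that

$$\mathbf E_{\mathbf x\sim\mu^k}\Big[\Big(\frac1k\sum_{i=1}^kG(x_i)-\bar g\Big)_+\Big]\le\zeta:=\sqrt{N\delta}+\frac1{\sqrt k}.\tag{4}$$

To prove this, let $\omega$ be uniform and define

$$D(y,b,m)=\mathbf E[g(y,\omega)\mid\omega(b){=}m]-\mathbf E[g(y,\omega)],\qquad P_y(b)=\frac1N\sum_{m=1}^ND(y,b,m)^2.$$

The function $\omega\mapsto D(y,b,\omega(b))$ is the orthogonal projection of $g(y,\cdot)$ onto the mean-zero functions of $\omega(b)$. These subspaces are orthogonal for different $b$, so Bessel's inequality gives $\sum_bP_y(b)\le1$.

Let $(\alpha_x,m_x)$ attain $G(x)$. Label each $x$ by $\alpha_x$, and label each $y$ at random, choosing $b$ with probability at least $P_y(b)$. The expected fraction of satisfied edges is at most $\delta$. So, for a uniform edge $e=(x,y)$,

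$$\delta\ge\mathbf E_e\big[P_y(\phi_e(\alpha_x))\big]\ge\frac1N\mathbf E_e\big[D(y,\phi_e(\alpha_x),m_x)^2\big]\ge\frac1N\big(\mathbf E_\mu[G]-\bar g\big)^2,$$

where the last step is Jensen's inequality. The average $\frac1k\sum_iG(x_i)$ has mean $\mathbf E_\mu[G]$ and variance at most $1/k$, and (4) follows.

Now let $\pi'$ be a deterministic stationary policy for $M'$, defined at all triples $(s,\mathbf x,z)$. Let $\bar\pi(s,a)$ be the probability that its action at $(s,\mathbf x,z)$ has first component $a$, when $\mathbf x\sim\mu^k$ and $z$ is blank. Then $\bar\pi$ is a stationary policy for $M$.

Let $W_t(s,z)$ be the expectation of $\sum_{j=t}^{h-1}w_jR_j$ when $\pi'$ starts at time $t$ from $(s,\mathbf x,z)$ with $\mathbf x\sim\mu^k$. Let $\bar W_t(s)$ be its mean over blank $z$. Both vanish if $t=h$ or $s=s_\infty$, and both lie in $[0,C]$, where $C=\sum_tw_t$.

Fix $t$ and $s$. For each $a\in\mathcal A$, let $g_a(z)=\frac1C\sum_{s'}p(s,a,s')W_{t+1}(s',z)$, and define $\bar g_a$ and $G_a$ as above. Any action at $(s,\mathbf x,z)$ with first component $a$, followed by $\pi'$, has value at most

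$$w_tr(s,a)+\frac Ck\sum_iG_a(x_i)\le w_tr(s,a)+C\bar g_a+C\sum_{a'\in\mathcal A}\Big(\frac1k\sum_iG_{a'}(x_i)-\bar g_{a'}\Big)_+.$$

Averaging over $\mathbf x$ and blank $z$, and applying (4), gives

$$\bar W_t(s)\le\sum_a\bar\pi(s,a)\Big[w_tr(s,a)+\sum_{s'}p(s,a,s')\bar W_{t+1}(s')\Big]+C|\mathcal A|\zeta.$$

Apart from its last term, this is the recursion that evaluates $\bar\pi$ in $M$. Since $F(\pi')=\sum_sd_0(s)\bar W_0(s)$, backward induction yields

$$F_{\rm s}(M')\le F_{\rm s}(M)+hC|\mathcal A|\zeta.\tag{5}$$

Choose $N$ so that the right side of (3) exceeds $c\xi$. Then choose $\delta$ and $k$ so that the right side of (5) is at most $\xi$. A $c$-approximation returns a policy with $F>\xi$ in the first case, and no such policy exists in the second. Policies can be evaluated exactly in polynomial time, so this distinguishes the two cases. $\blacksquare$

**Proof of (c).** Let $m_-$ and $m_+$ be the smaller and larger of $w_1/w_0$ and $w_2/w_1$, and let $\lambda=\sqrt{m_-/m_+}$. We show that $\Gamma=2/(1+\lambda)$ when $h=3$. For the classical weights $\lambda=\sqrt{1+\gamma+\gamma^2}/(1+\gamma)$, which gives **(c)**.

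States of height 3 occur only at time 0, and at height 1 it is always best to maximize the immediate reward. A stationary policy can thus copy an optimal clocked policy at both heights. Once these choices are fixed, $F$ is a nonnegative constant plus one term for each state $s$ of height 2, namely

$$p_0U_0(a_0)+p_1U_1(a_1),\qquad U_t(a)=w_tr(s,a)+w_{t+1}r^+(s,a).$$

Here $p_t=\Pr(S_t{=}s)$, $a_t$ is the action taken at $s$ at time $t$, and $r^+(s,a)$ is the expected reward on the following step. The $p_t$ do not depend on the choices at height 2, and $m_-U_0\le U_1\le m_+U_0$.

If $p_0p_1=0$, a stationary policy loses nothing at $s$. Otherwise let $b_0=m_-p_1/p_0$ and $b_1=p_0/(m_+p_1)$, so that $b_0b_1=\lambda^2$. Playing $a_t$ at both times earns at least $(1+b_t)p_tU_t(a_t)$. The clocked term therefore exceeds the better of these two stationary terms by a factor of at most

$$\frac1{1+b_0}+\frac1{1+b_1}=1+\frac{1-\lambda^2}{1+b_0+b_1+\lambda^2}\le1+\frac{1-\lambda^2}{(1+\lambda)^2}=\frac2{1+\lambda}.$$

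For the matching example, start at $s$ with probability $p_0$, and otherwise start one reward-free step before $s$. Give $s$ two actions, one that pays only immediately and one that pays only on the next step. Name them $a_0$ and $a_1$ so that their ratios $U_1/U_0$ are $m_-$ and $m_+$. Choose $p_0$ so that $b_0=b_1=\lambda$, and scale the two rewards so that $p_0U_0(a_0)=p_1U_1(a_1)=1$. Then $F_{\rm c}\ge2$ and $F_{\rm s}=1+\lambda$. Rational data approximate this example arbitrarily well.

For a longer horizon, prefixing reward-free steps applies the example to any three consecutive weights. Hence $\Gamma>1$ unless all ratios $w_{t+1}/w_t$ are equal. If they are equal, ordinary dynamic programming gives $\Gamma=1$. $\blacksquare$

**Proof of (d).** From now on the weights are classical. By (1), $\pi^*$ is within a factor $w_{h-1}$ of $F_{\rm c}$.

Let $\pi^\circ$ be a stationary policy that maximizes $\mathbf E[\sum_t\gamma^tV(S_t)]$. This is a start-state objective, so $\pi^\circ$ is also optimal for it among clocked policies. Let $x_t=\mathbf E[V(S_t)\mid\pi^\circ]$. Since $V(S_t)$ is a supermartingale, $x_t\le J$. Every clocked policy has

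$$F=\sum_t\gamma^t\,\mathbf E\Big[\sum_{j\ge t}R_j\Big]\le\sum_t\gamma^t\,\mathbf E[V(S_t)],$$

and so $F_{\rm c}\le\sum_t\gamma^tx_t$.

For $j=1,\dots,h$, let $\pi_j$ follow $\pi^\circ$ at heights above $j$ and $\pi^*$ elsewhere. The algorithm returns the best of these stationary policies, whose value we call $\Phi$. Since $\pi_h=\pi^*$, we have $\Phi\ge J$.

Let $\tau_j$ be the first time at which the height is at most $j$. The weights are nondecreasing, so $F(\pi_j)\ge\mathbf E[w_{\tau_j}V(S_{\tau_j})\mid\pi^\circ]$. Every time $t$ before termination equals $\tau_j$ for $j$ equal to the height of $S_t$. Summing over $j$ therefore gives $h\Phi\ge\sum_tw_tx_t$.

For any real $k>0$, the bound $w_t\ge(t+1)\gamma^t$ implies $\gamma^t\le(1-\frac{t+1}k)_++\frac{w_t}k$. Hence

$$F_{\rm c}\le J\sum_{t\ge0}\Big(1-\frac{t+1}k\Big)_++\frac{h\Phi}k\le\Big(\frac k2+\frac hk\Big)\Phi.$$

Taking $k=\sqrt{2h}$ finishes the proof. $\blacksquare$

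The two lower bounds use nested *gadgets*. A gadget is a set of states with an entry distribution, from which the agent eventually either *exits* or *fails*. Failing ends the episode. When a gadget is used as a whole MDP, the exiting step pays 1 and ends the episode, and all other rewards are 0.

For a deterministic stationary policy, let $q$ be the probability of exiting a gadget after entering it, and let

$$u=\mathbf E\big[(\text{number of actions taken inside the gadget})\cdot\mathbf 1\{\text{exit}\}\big].$$

Since $w_t\le t+1$, the whole MDP has $F\le u$. Copies of a gadget have disjoint states, and a policy may act differently in different copies.

**Proof of (e).** Write $w=w_{h-1}$. The claim is trivial if $w<2$. Otherwise let $n=\lfloor\log_6(w/2)\rfloor$ and $T=3^n$.

The gadget $H_0$ is a path that exits after $T$ steps. The gadget $H_i$ consists of a state $s$ and two copies of $H_{i-1}$, connected as follows.

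- On entry, the agent enters the first copy with probability $1/3$, and otherwise starts at $s$. Exiting the first copy leads to $s$.
- At $s$, the action *leave* exits $H_i$.
- At $s$, the action *descend* enters the second copy with probability $1/4$ and otherwise fails. Exiting the second copy exits $H_i$.

The horizon of $H_n$ is $2^n(T+1)-1\le2\cdot6^n\le w\le h$.

Let $u_i$ be the largest value of $u$ in $H_i$. Leaving at $s$ gives $u\le\frac13u_{i-1}+1$. Descending gives $u\le\frac14(\frac13u_{i-1}+1+u_{i-1})\le\frac13u_{i-1}+1$. Since $u_0=T$, we obtain $F_{\rm s}(H_n)\le u_n\le3^{-n}T+\frac32=\frac52$.

Now consider the clocked policy that descends at times $t<n$ and leaves afterward. It passes inward through each level with probability $\frac13+\frac23\cdot\frac14=\frac12$, taking at most one action per level. It thus reaches a copy of $H_0$ with probability $2^{-n}$. After that path the time is at least $T\ge n$, so it leaves at every later choice and exits surely. Hence $F_{\rm c}(H_n)\ge2^{-n}w_{T-1}$.

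Because $(1-\gamma)T\le(1-\gamma)w\le1$, we have $w_{T-1}\ge\sum_{j<T}(1-j(1-\gamma))\ge T/2$. Therefore

$$\Gamma(\gamma,h)\ge\frac15\Big(\frac32\Big)^n\ge\frac2{15}\Big(\frac w2\Big)^{\log_6(3/2)}\ge\frac{w^{0.22}}{10}.\qquad\blacksquare$$

**Proof of (f).** The limit exists and is at most $1/(1-\gamma)$, because $\Gamma$ is nondecreasing in $h$ and satisfies **(d)**. For the lower bound we need a nested gadget that a clocked agent survives with constant probability at any depth.

Fix integers $n\ge9$ and $B\geq 2$, and define

$$K_i=\frac{i(i-1)}8,\qquad\beta_i=\Big(1-\frac8{i^2}\Big)\Big(1-\frac1{K_i}\Big).$$

The gadget $G_n$ is a single state that exits in one step. For $i=n,n-1,\dots,9$, the gadget $G_{i-1}$ consists of states $s_0,\dots,s_{B-1}$ and $B-1$ copies of $G_i$, connected as follows.

- The agent enters at a uniformly random $s_j$.
- At every $s_j$, the action *leave* exits $G_{i-1}$.
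- At $s_j$ with $j\ge1$, the action *descend* enters the $j$th copy with probability $\beta_i$ and otherwise fails. Exiting that copy leads to $s_{j-1}$.

Our MDP is $G_8$. We claim that every deterministic stationary policy satisfies

$$u\le K_i(1-q^2)+q\quad\text{in }G_i.\tag{6}$$

This holds in $G_n$, where $u=q=1$. Assume it for $G_i$ and fix a policy in $G_{i-1}$. Write $K=K_i$, $\epsilon=2/i$ and $\kappa=1-2\epsilon^2$, so that $\beta_i=\kappa(1-1/K)$ and $K_{i-1}=(1-\epsilon)K$.

We begin with one descent, from $s_j$ to $s_{j-1}$, through a copy with values $(q',u')$. Put $x=(1-1/K)q'$. The descent is completed with probability $b=\beta_iq'=\kappa x$. Its expected length, counted only when it is completed, is

$$z=\beta_i(u'+q')\le\kappa\big[(K-1)(1-q'^2)+2x\big]\le K\kappa(1-x^2).$$

The last step holds because $K(1-x^2)$ exceeds the bracket by $1+xq'-2x\ge(1-x)^2$.

Two consecutive stretches with values $(b,z)$ and $(b',z')$ combine to give $(bb',\,zb'+bz')$. For $x,x'\in[0,1]$,

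$$(1-x^2)x'+x(1-x'^2)=(x+x')(1-xx')\le1-(xx')^2.$$

By induction, $k$ consecutive descents have $b=\kappa^kx$ and $z\le K\kappa^k(1-x^2)$ for some $x\in[0,1]$. In particular, $z\le K(\kappa^k-b^2)$.

Let $k_j$ be the number of descents that the policy prescribes from $s_j$ before it leaves, and let $(q_j,u_j)$ be its values from $s_j$. Adding the final leaving step gives $u_j\le K(\kappa^{k_j}-q_j^2)+q_j$. Writing $\langle\cdot\rangle$ for the average over $j$, we have $q=\langle q_j\rangle$ and

$$u\le K\big(\langle\kappa^{k_j}\rangle-\langle q_j^2\rangle\big)+q.\tag{7}$$

If the policy leaves at every $s_j$, then $u=q=1$ and (6) holds for $G_{i-1}$. Otherwise let $\lambda>0$ be the number of descending states divided by the number of leaving states. This is finite because the policy leaves at $s_0$. We bound the two averages in (7) in turn.

Partition the $s_j$ into blocks, each consisting of a leaving state and the consecutive descending states just above it. The mean block size is $1+\lambda$. A block of size $L$ contributes $Z=\sum_{k<L}\kappa^k$ to $\sum_j\kappa^{k_j}$. Convexity gives $\kappa^k\le1-\frac kL(1-\kappa^L)$, and $1-\kappa^L=2\epsilon^2Z$. Summing over $k$ yields $Z\le L-(L-1)\epsilon^2Z$, that is, $Z\le L/(1+\epsilon^2(L-1))$. This bound is concave in $L$, so Jensen's inequality over the blocks gives

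$$\langle\kappa^{k_j}\rangle\le\frac1{1+\epsilon^2\lambda}\le1-\frac{\epsilon^2\lambda}{1+\epsilon\lambda}.\tag{8}$$

Next, let $\Delta=1-q$. The numbers $1-q_j$ vanish except on the descending states, which make up a fraction $\lambda/(1+\lambda)$ of the $s_j$. By the Cauchy–Schwarz inequality, $\langle(1-q_j)^2\rangle\ge(1+1/\lambda)\Delta^2$. Equivalently,

$$\langle q_j^2\rangle\ge q^2+\frac{\Delta^2}\lambda.\tag{9}$$

The inequality of arithmetic and geometric means gives

$$\frac{\epsilon^2\lambda}{1+\epsilon\lambda}+\frac{\Delta^2}\lambda=\frac{\epsilon^2\lambda}{1+\epsilon\lambda}+\Delta^2\,\frac{1+\epsilon\lambda}\lambda-\epsilon\Delta^2\ge2\epsilon\Delta-\epsilon\Delta^2=\epsilon(1-q^2).$$

Substituting (8) and (9) into (7) now yields $u\le(1-\epsilon)K(1-q^2)+q$, which is (6) for $G_{i-1}$. This completes the induction, and so $F_{\rm s}(G_8)\le K_8+1=8$ for all $n$ and $B$.

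Finally, consider the clocked policy that descends whenever it can at times $t<n-8$, and leaves afterward. It reaches a copy of $G_n$ with probability $(1-1/B)^{n-8}\prod_{i=9}^n\beta_i$. From there it exits surely, and it is paid at time $2(n-8)$.

For $i\ge9$ we have $1/K_i\le1/9$, so $\beta_i\ge(1-1/K_i)^2\ge\exp(-9/(4K_i))$. Since $\sum_{i\ge9}1/K_i=1$, the product of the $\beta_i$ is at least $e^{-9/4}>1/10$. For $B$ large enough in terms of $n$, it follows that

$$\frac{F_{\rm c}(G_8)}{F_{\rm s}(G_8)}\ge\frac{w_{2(n-8)}}{80}.$$

The right side tends to $1/(80(1-\gamma))$ as $n\to\infty$. $\blacksquare$
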